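# Stream Sampling for Nested Frequency Caps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A frequency cap statistic limits the contribution of each key to a sum. When keys form a hierarchy, such as cookies, users and households, there can be a cap at every level. The statistic is then the maximum flow in a tree. With $d$ levels, replacing the caps by the soft caps that existing samplers support can lose a factor $\Theta(d)$, and nesting sketches level by level gives size bounds exponential in $d$.

We show that accurate estimates do not need exponential size. We assume that the caps are fixed in advance, that weights and caps are at least 1, that the total weight is at most $N$, and that hash functions are perfectly random. We construct a one-pass mergeable sample of size $k\,(d\log N/\epsilon)^{O(\log^3(d/\epsilon))}$. For a segment of top-level nodes that holds a fraction $q$ of the statistic, the normalized root mean square error is at most $\epsilon+(qk)^{-1/2}$. Both guarantees hold outside events of probability at most $1/N$. For hierarchies of arbitrary depth, size $k\,2^{O(\log^4(\log N/\epsilon))}$ suffices.

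The sample discards data below nodes that have nearly reached their caps, which a linear sketch cannot do. We prove that linear sketches need dimension $2^{\Omega(\sqrt d/\log d)}$ even for a constant-factor estimate. This holds over every prime field, and over the reals with unrestricted weights.

## 1 Introduction

An unaggregated data set consists of elements $(x,w)$, each with a key $x$ and a positive weight $w$. The elements of a key are scattered through a stream or across machines, and their total weight is the frequency $w_x$. The *frequency cap statistic* of a segment $H$ of keys is

$$\sum_{x\in H}\min\{T,w_x\}.$$

In advertising, this is the number of impressions that a campaign can deliver when no user may see more than $T$. Cohen [5] showed how to estimate it from a one-pass sample of $k$ keys. For a segment that holds a fraction $q$ of the statistic, the normalized root mean square error (NRMSE) is $O((qk)^{-1/2})$.

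Keys are often grouped, and groups can have limits of their own. A campaign may limit impressions per cookie, per device, per user and per household. A network may limit traffic at every prefix of an address. The weight that a group $v$ can use is then given by

$$F(v)=\min\Big\{T_v,\ \sum_{c\text{ child of }v}F(c)\Big\},\tag{1}$$

starting from $F(x)=\min\{T_x,w_x\}$ at the keys. For a segment $H$ of top-level groups, we define the *nested cap statistic*

$$Q(H)=\sum_{v\in H}F(v).$$

With unit weights and integer caps, this is the rank of the data in a laminar matroid. A single level gives a partition matroid.

We ask how the cost of sampling grows with the number $d$ of levels. Existing tools suggest two approaches.

The first replaces each cap by the *soft cap* $T(1-e^{-y/T})$. Soft caps can be sketched and sampled [6, 7], and they compose to any depth [17]. They lose a factor of at most $e/(e-1)$ at one level, but the losses accumulate. Take a binary tree with cap $2^j$ at height $j$ and unit weight at every leaf. All the weight is usable. The soft caps iterate $u\mapsto1-e^{-u}$ and report only about a $2/d$ fraction of it.

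The second approach samples the children of a node and sketches each of them recursively, as is done for cascaded norms [2, 9]. Every level multiplies the size. At logarithmic depth, the resulting bound is no better than storing the data.

The difficulty is a circular one. To sample well, we must know which nodes are *saturated*, meaning $F(v)=T_v$, since such a node can hide any amount of unusable weight. To recognize that a node is saturated, we must sample well below it.

### Contributions and Road Map

Our main result (Theorem 5.3) is a one-pass mergeable sample whose size is quasi-polynomial in the depth. In the model of Section 2, with caps fixed in advance and total weight at most $N$, it uses

$$k\cdot\Big(\frac{d\log N}{\epsilon}\Big)^{O(r)}\ \text{ words},\qquad r=\log d\cdot\log\frac d\epsilon\cdot\log\frac{\log d}{\epsilon}.\tag{2}$$

Its estimates have relative bias at most $\epsilon$ and NRMSE at most $\epsilon+(qk)^{-1/2}$. These guarantees hold outside events of probability at most $1/N$. In particular, for fixed $\epsilon$, the rank of $N$ streamed elements in any laminar matroid can be estimated in $2^{(\log\log N)^{3+o(1)}}$ words. To our knowledge, no $N^{o(1)}$ bound was known.

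Section 3 presents the sampling primitive, which extends the hash-gated sampling of [5] to trees. Section 4 resolves the circularity. We evaluate the true caps within a block of levels, using soft values at the bottom of the block. Once the nodes that saturate in this evaluation are cut off, a block of twice the height is overloaded by only a polynomial factor. We can therefore double the height $O(\log d)$ times. Section 5 shows that all the doubling steps can run together in one pass.

Extending cap sampling to negative updates is proposed in [5], and linear sketches are the usual way to support them. Section 6 shows that linear sketches are much weaker for nested caps. A factor-$\kappa$ estimate needs dimension $2^{\Omega(\sqrt{d/\kappa}/\log d)-2}$, over a prime field or over the reals with unrestricted weights. Linear sketches of dimension quasi-polynomial in $d$ can thus improve on the soft-cap factor $O(d)$ by at most a polylogarithmic factor.

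Our results are asymptotic. We do not claim that (2) is optimal or that the construction is practical.

## 2 Preliminaries

A *hierarchy* of depth $d\ge2$ is a forest with the keys at level 1 and the *top nodes* at level $d$. Every node $v$ has a cap $T_v\ge1$. The ancestors of a node and their caps can be read from its identifier.

Elements have weights at least 1 and distinct identifiers, such as a site and a position. We treat an element $e=(x,w)$ as a child of $x$ at level 0, with $F(e)=T_e=w$. We are given a bound $N\ge2$ on the total weight. It suffices that $N$ bounds this total after each weight is truncated at the cap of its key. There are then at most $N$ elements, and the statistic $Q$ of the set of all top nodes is at most $N$.

We use three properties of recursion (1), each immediate by induction.

- Values do not decrease when data is added.
- Multiplying all leaf values by $c\ge1$ multiplies every value by at most $c$.
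- The value of a node is at most the total value of any set of nodes that meets all its paths to the leaves.

**Computation.** Each element is turned into a sketch, and sketches of disjoint data sets are merged [1]. A stream is the case where elements are merged in one at a time. Fewer than $2N$ data sets arise. Hash functions are perfectly random and shared, and neither the data nor the merge order depends on them. A word holds an identifier or a number. We write $\log$ for $\log_2$.

**Normalization.** We add a root $v_0$ above the top nodes. We run an independent copy of the construction for each *guess* $T_{v_0}\in\{1,2,4,\ldots,2^{\lceil\log 2N\rceil}\}$.

Within a copy, we lower each cap, including those of elements, to the smallest cap on its path to the root. Then $T_c\le T_v$ whenever $c$ is a child of $v$. This replaces each value by its minimum with the new cap. In particular $F(v_0)=\min\{T_{v_0},Q\}$, and the values of top nodes are unchanged when $Q<T_{v_0}$.

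Until Section 5.3 we consider one guess. We write $\Delta=d+2$ for the number of levels, including the elements and the root. Nodes with no data below them contribute nothing, so the analysis needs only the finite tree spanned by the full data set.

## 3 Sampling framework

A *probe* from a node $v$ is a random subtree. It contains $v$, and each child $c$ of a contained node $u$ is included independently with probability $T_c/T_u$. A descendant $z$ of $v$ is therefore included with probability $T_z/T_v$. The coins are obtained by hashing the name of the probe together with $c$, so a probe takes no storage.

A node of a probe is *hit* if the probe contains an element at or below it. The *soft value* of $v$ is

$$s(v)=T_v\cdot\Pr[\text{a probe from }v\text{ is hit}].$$

With a single level of caps $\ell$ and unit weights, a key must pass a hash test, after which each of its elements succeeds with probability $1/\ell$. This is essentially the mechanism of the $\mathrm{SH}_\ell$ samples of [5].

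The following lemma is a form of the standard comparison between percolation and conductance on trees [15].

**Lemma 3.1.** *Every node has $F(v)/\Delta\le s(v)\le F(v)$. Every node above level 0 has $s(v)\le\min\{T_v,\sum_c s(c)\}$.*

*Proof.* For elements, $s=F$. Otherwise let $\sigma=\sum_c s(c)$, which we may assume is positive. Since $s(v)=T_v\big(1-\prod_c(1-s(c)/T_v)\big)$, we have

$$\frac1{1/T_v+1/\sigma}\ \le\ T_v(1-e^{-\sigma/T_v})\ \le\ s(v)\ \le\ \min\{T_v,\sigma\}.$$

The right side gives $s\le F$ by induction. If $s\ge F/j$ at level $j-1$, then the left side gives $1/s(v)\le(1+j)/F(v)$ at level $j$. ∎

We will add up rewards over the nodes of a probe. The next lemma controls such sums. Its proof is in Appendix A.

**Lemma 3.2.** *Grow a random subtree of a finite tree of height at most $\Delta$, including each child of an included node independently with a prescribed probability. Give the nodes fixed nonnegative rewards, and let $X$ be the total reward included. Suppose that, given the inclusion of any node $u$, the expected reward at or below $u$ is at most $A$. Then*

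$$\ln \mathsf E\,e^{\theta X}\le(\theta+4\Delta A\theta^2)\,\mathsf E X\qquad\text{for }|\theta|\le\frac1{4\Delta A}.$$

*In particular, $\mathsf{var}\,X\le8\Delta A\,\mathsf E X$.*

When we cut a probe off at a node $z$, we may make a reward conditional on $z$ being hit. This fits the lemma: replace the subtree below $z$ by one leaf, included with probability $s(z)/T_z$.

## 4 Marking saturated nodes

This section describes a process on the whole tree that marks all saturated nodes, and marks only nodes that are nearly saturated. Section 5 shows that only a small part of the process has to be stored.

### 4.1 Stages

There are stages $i=0,\ldots,g$, where $g=\lceil\log(d+1)\rceil$. For a node $v$ at level $j\ge1$, its *stage-$i$ base* is the largest multiple of $2^i$ that is smaller than $j$.

Let $F_i(v)$ be the result of recursion (1) when it starts from the soft values $s(z)$ on that base level. By Lemma 3.1,

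$$s(v)\le F_i(v)\le F(v),\qquad F_g(v)=F(v).$$

Put $\eta=\epsilon/(2(g+1))$, where $0<\epsilon\le1/2$. Then $(1-\eta)^{g+1}\ge1/(1+\epsilon)$. A set $M$ of nodes above level 0 is *$i$-valid* if:

- **(V1)** it contains every $v$ with $F_i(v)=T_v$;
- **(V2)** every $v\in M$ has $F(v)\ge(1-\eta)^{i+1}T_v$.

We will construct sets of marks $\emptyset=M_{-1}\subseteq M_0\subseteq\cdots\subseteq M_g$ such that each $M_i$ is $i$-valid.

Consider stage $i$ and a node $v\notin M_{i-1}$. Follow each downward path from $v$ to the first node that is in $M_{i-1}$ or on the stage-$i$ base level of $v$. The nodes where we stop form the *frontier* $Z_i(v)$. The nodes we pass, including $v$, form the *interior* of $v$. Every interior node $u$ has the same base as $v$, and $Z_i(u)\subseteq Z_i(v)$.

The *supply* of a frontier node is

$$b(z)=\begin{cases}T_z&z\in M_{i-1},\\ s(z)&\text{otherwise.}\end{cases}$$

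We also use these definitions for $i=g+1$, where the base is 0.

The following lemma is the reason for doubling. Its bound does not depend on how much data lies below $v$. Put $B=2\Delta^3$.

**Lemma 4.1.** *Let $1\le i\le g+1$, and let $M_{i-1}$ be $(i-1)$-valid. Every $v\notin M_{i-1}$ above level 0 satisfies*

$$\sum_{z\in Z_i(v)}s(z)\le\Delta^2s(v),\qquad\sum_{z\in Z_i(v)}b(z)\le B\,T_v.$$

*Proof.* For $u\notin M_{i-1}$, define $Z'(u)$ like the frontier, but stop at a node of $M_{i-1}$ or at the stage-$(i-1)$ base of $u$. By (V1), no cap binds at the nodes we pass when $F_{i-1}(u)$ is evaluated. So $F_{i-1}(u)$ is the sum of the values at $Z'(u)$, each of which is at least its soft value. Hence

$$\sum_{z\in Z'(u)}s(z)\le F_{i-1}(u)\le F(u)\le\Delta s(u).\tag{3}$$

Let $L$ be the stage-$(i-1)$ base of $v$. Its stage-$i$ base is either $L$ or $L-2^{i-1}$. In the first case $Z_i(v)=Z'(v)$. In the second, $Z_i(v)$ is obtained from $Z'(v)$ by replacing each unmarked node $z$ with $Z'(z)$. At most two applications of (3) give the first bound.

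By (V2), a marked node has $T_z\le2F(z)\le2\Delta s(z)$. Thus $b\le2\Delta s$ on the frontier. The second bound follows, since $s(v)\le T_v$. ∎

Let $G(v)$ be the result of recursion (1) when it starts from the supplies on $Z_i(v)$. A test of $v$ is *correct* if it accepts when $G(v)=T_v$ and rejects when $G(v)<(1-\eta)T_v$.

**Lemma 4.2.** *Suppose that $i=0$ or that $M_{i-1}$ is $(i-1)$-valid. Apply a correct test to every node above level 0 that is outside $M_{i-1}$. Let $M_i$ consist of $M_{i-1}$, the accepted nodes, and any further nodes that satisfy (V2) for $i$. Then $M_i$ is $i$-valid.*

*Proof.* The supply of a frontier node $z$ is at least the value it takes in the evaluation of $F_i(v)$. It is at most $F(z)/(1-\eta)^i$. Therefore $F_i(v)\le G(v)\le F(v)/(1-\eta)^i$. The first inequality gives (V1), and the second gives (V2). ∎

### 4.2 A test with few rounds

Let $i\ge1$. To test $v$, we build a flow that takes a fraction $a_z\in[0,1]$ of each supply. The flow through an interior node $u$ is

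$$\phi(u)=\sum_{z\in Z_i(u)}a_zb(z).$$

In one *round* we obtain a measurement $\hat\phi(u)$ at every interior node. The test is a form of progressive filling [3], with doubling increments and repeated phases on the remaining capacity. Its parameters are

$$P=\lceil\log(4/\eta)\rceil,\qquad\delta=\frac{\eta}{16P},\qquad J=1+\lceil\log(B/\delta)\rceil.$$

> **Algorithm 1: Test of $v$ in stage $i\ge1$**
>
> Set $a_z\gets0$ for all $z\in Z_i(v)$. Perform $P$ phases, each as follows.
>
> 1. Unfreeze all nodes and set $a^0\gets a$. Measure the flows, obtaining $\hat\phi^0$.
> 2. For $j=1,\ldots,J$:
>    - For each $z$ with no frozen ancestor, set $a_z\gets a_z^0+2^{j-J}(1-a^0_z)$.
>    - Measure the flows, obtaining $\hat\phi$.
>    - Freeze every interior node $u$ with $2\hat\phi(u)\ge T_u+\hat\phi^0(u)$.
>
> Accept if the last measurement has $\hat\phi(v)\ge(1-\eta/2)T_v$.

Each test has its own fractions and frozen nodes. The test is local: $a_z$ is determined by earlier measurements on the path from $v$ to $z$. The following lemma is proved in Appendix B.

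**Lemma 4.3.** *Suppose that every interior node $u$ has $\sum_{z\in Z_i(u)}b(z)\le BT_u$, and that all measurements at $u$ have error at most $\delta T_u$. Then Algorithm 1 is correct.*

In stage 0, the frontier of $v$ is its set of children. We measure once, with all $a_z=1$, and accept if $\hat\phi(v)\ge(1-\eta/2)T_v$.

### 4.3 Measurements

Number the rounds of stages $0,\ldots,g$ consecutively as $0,\ldots,R$. Then $R=gP(J+1)=O(r)$, with $r$ as in (2). Let $t_i$ be the last round of stage $i$.

For each round, every node above level 0 has its own $K$ independent probes, where

$$K=\lceil16\Delta B^2\delta^{-2}\lambda\rceil,\qquad\lambda=\ln\big(16N^4\Delta^2(R+2)\big).$$

All tests and all data sets use the same probes. For answering queries we add a round $R+1$, belonging to stage $g+1$, in which the root has $kK$ probes.

A stage-$i$ probe from $u\notin M_{i-1}$ *reaches* those of its nodes that lie in the interior or frontier of $u$. A probe from $u\in M_{i-1}$ reaches nothing. A reached frontier node is *counted* if it is in $M_{i-1}$ or is hit. Thus $z\in Z_i(u)$ is counted with probability $b(z)/T_u$. The measurement is

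$$\hat\phi(u)=\frac{T_u}{K}\sum_{\text{probes}}\ \sum_{z\text{ counted}}a_z.\tag{4}$$

We can now define the marks of every data set in the computation. If $D$ is formed by merging $D'$ and $D''$, then

$$M_i(D)=M_{i-1}(D)\cup M_i(D')\cup M_i(D'')\cup\{v:\ v\text{ is accepted in stage }i\text{ on }D\}.\tag{5}$$

For a single element, the two inherited sets are empty.

Let $\mathcal E$ be the event that $M_i(D)$ is $i$-valid for every stage $i\le g$, every data set $D$ in the computation, and every guess. It depends only on the probes of rounds $0,\ldots,R$.

**Lemma 4.4.** $\Pr[\mathcal E]\ge1-1/(2N)$.

*Proof.* Consider a measurement in stage $i\ge1$, and condition on all probes of earlier rounds. This fixes $M_{i-1}(D)$ and the fractions $a_z$. If $M_{i-1}(D)$ is $(i-1)$-valid, then by Lemma 4.1 we may apply Lemma 3.2 to each probe with $A=B$. The mean of (4) is $\phi(u)$. Taking $\theta=\pm\delta/(8\Delta B^2)$ gives

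$$\Pr\big[|\hat\phi(u)-\phi(u)|>\delta T_u\big]\le2\exp\Big(-\frac{K\delta^2}{16\Delta B^2}\Big)\le2e^{-\lambda}.$$

In stage 0, the count is a sum of independent Bernoulli variables with mean $K\sum_cs(c)/T_v$. By Chernoff bounds, the test is incorrect with probability at most $e^{-K\eta^2/12}\le e^{-\lambda}$.

There are at most $2N$ guesses, $2N$ data sets and $\Delta N$ relevant nodes. Each node takes part in at most $\Delta$ tests in each of the $R+1$ rounds. So with probability at least $1-1/(2N)$, none of these failures occurs.

Validity then follows from Lemmas 4.2 and 4.3, by induction on the stage and, within a stage, on the merges. Inherited marks satisfy (V2) because $F$ does not decrease when data is added. ∎

## 5 The one-pass sample

### 5.1 State and merging

The query round needs the marks of the nodes that it reaches. Those marks need measurements from round $R$, which need measurements from round $R-1$, and so on. Accordingly, we define the sets of *watched* nodes by $W_{R+1}=\{v_0\}$ and

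$$W_{t-1}=W_t\cup\{\text{nodes above level 0 reached by a round-}t\text{ probe from }W_t\}.$$

Each $W_t$ is closed under taking ancestors. These sets can be large, and we do not store them.

A *record* is a pair consisting of a probe and a frontier node that it reaches, where the node is hit and is not in $M_{i-1}$. Here $i$ is the stage of the probe. The **sketch** of $D$ stores:

1. for each stage $i\le g$, the marks $M_i\cap W_{t_i}$;
2. for each round $t$, the records of the round-$t$ probes from $W_t$, except the round-0 records of probes from nodes in $M_0$.

One pass suffices because marks are never removed. The watched sets only shrink, so every node that is needed at the end has been watched from the start.

**Lemma 5.1.** *The sketch of $D=D'\cup D''$ can be computed from the sketches of $D'$ and $D''$. The working memory is $O(\Delta^2R)$ times their total size.*

*Proof.* Let $V_t=W_t(D')\cap W_t(D'')$. These sets are closed under ancestors, and $V_t\subseteq V_{t-1}$.

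By (5), $D$ has all the marks of both parts. Suppose that, for $t\ge1$, a round-$t$ probe from $V_t$ reaches a node above level 0 on $D$. Then it reaches that node on both parts, so the node is in $V_{t-1}$. By downward induction, $W_t(D)\subseteq V_t$.

We now compute, for increasing $t$, the round-$t$ records and measurements of $D$ at the nodes of $V_t$. At $t=t_i$ we also compute $M_i(D)\cap V_t$.

Let $t=0$ and $u\in V_0$. If $u$ is in $M_0$ for either part, that mark is stored, and nothing more is needed. Otherwise both parts hold the records of $u$. Their union is the record set for $D$, and it determines the test.

Now let $t\ge1$ be in stage $i$, and let $u\in V_t$. The node $u$, its ancestors, and the nodes above level 0 that its probes reach all lie in $V_{t-1}\subseteq V_{t_{i-1}}$. Their membership in $M_{i-1}(D)$ is therefore known. We can decide whether a node is reached by walking down to it from $u$.

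A reached unmarked frontier node is hit on $D$ exactly when it is hit on one of the parts. On that part it is also reached and unmarked, so it is a record. Thus the records for $D$ are the records of the parts whose nodes are still reached and unmarked. Together with the known marks, they give all the counted nodes.

For each test involving $u$, the fraction $a_z$ of a counted node depends only on earlier measurements at ancestors of $z$. Those ancestors lie in $V_{t-1}$, so we can evaluate (4). At $t=t_i$, all four terms of (5) are known on $V_t$.

By the same induction, every nonzero measurement and every new mark is at an ancestor of a node named in the input sketches. Only those nodes need working memory. Finally, we discard the entries that are not watched for $D$. Membership in $W_t(D)$ is decided along a root path, for decreasing $t$, from the hash values and the marks just computed. ∎

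The sketch of a single element is computed directly on its root path.

### 5.2 Size

**Lemma 5.2.** *With probability at least $1-1/N$, every sketch in the computation has size bounded by (2).*

*Proof.* Fix a data set and a guess. The deterministic set $M_i^*=\{v:F_i(v)=T_v\}$ is $i$-valid. Define watched sets $W_t^*$ and records using $M_i^*$ in place of $M_i$. On $\mathcal E$ we have $M_i^*\subseteq M_i$. Then $W_t\subseteq W^*_t$, and every stored record is also a record of the starred process. We bound the starred process.

Let

$$p(z)=s(z)/T_z,\qquad Y_t=\sum_{u\in W_t^*}p(u).$$

Give a round-$t$ probe a reward of $p(z)$ for every node $z$ that it reaches, and a reward of 1 for every record. In round 0, consider only probes from nodes outside $M_0^*$.

Let $y$ be an interior node of a stage-$i$ probe. By Lemma 3.1, the soft value of an interior node is at most the sum of the soft values on its frontier. Each frontier node has at most $\Delta$ ancestors, itself included. So the expected reward at or below $y$, given that $y$ is included, is at most

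$$\frac{\Delta+1}{T_y}\sum_{z\in Z_i(y)}s(z)\le B\,p(y).$$

For $i\ge1$ the last step is Lemma 4.1. For $i=0$ it follows from $\sum_cs(c)=F_0(y)\le\Delta s(y)$. At a frontier node the expected reward is at most 2. Hence Lemma 3.2 applies with $A=B$.

Let $X_t$ be the total reward of the round-$t$ probes from $W^*_t$. Let $K_t\in\{K,kK\}$ be the number of probes per node. The set $W_t^*$ depends only on later rounds, so we may condition on it. Taking $\theta=1/(4\Delta B)$, we find that with probability at least $1-e^{-\lambda}$,

$$X_t\le2K_tBY_t+4\Delta B\lambda\le3K_tB\max\{1,Y_t\}.$$

We have $Y_{R+1}\le1$ and $Y_{t-1}\le Y_t+X_t$. Therefore every $X_t$ and $Y_t$ is at most $k(4KB)^{R+2}$.

Round $t$ has at most $X_t$ records. On $\mathcal E$, a marked node has $p(v)\ge1/(2\Delta)$, so stage $i$ stores at most $2\Delta Y_{t_i}$ marks. Since $K=\mathrm{poly}(d/\epsilon)\log N$, summing over rounds and guesses gives (2).

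The union bound over rounds, data sets and guesses costs at most $1/(2N)$. So does the failure of $\mathcal E$. ∎

### 5.3 Estimation

Choose the smallest guess for which $v_0\notin M_g$. The nodes counted in round $R+1$ form our sample, and they are all stored in the sketch. We use the estimator

$$\hat Q(H)=\frac{T_{v_0}}{kK}\sum_{\text{probes of round }R+1}\big|\{z\text{ counted}:\ z\text{ is at or below a node of }H\}\big|.\tag{6}$$

**Theorem 5.3.** *Let $d\ge2$, $0<\epsilon\le1/2$ and $k\ge1$. Assume the model of Section 2: fixed caps, weights and caps at least 1, weight bound $N$, and perfectly random hashing independent of the data and merge order. Then the sketch is mergeable, and with probability at least $1-1/N$ its size is bounded by (2) throughout the computation.*

*Conditioned on the event $\mathcal E$, which has probability at least $1-1/N$, every segment $H$ with $q=Q(H)/Q>0$ satisfies*

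$$Q(H)\le\mathsf E\,\hat Q(H)\le(1+\epsilon)Q(H),\qquad \mathsf E\big(\hat Q(H)-Q(H)\big)^2\le\Big(\epsilon^2+\frac1{qk}\Big)Q(H)^2.$$

*Proof.* Mergeability and size are Lemmas 5.1 and 5.2. Condition on any outcome of rounds $0,\ldots,R$ that lies in $\mathcal E$.

The root is marked for guess 1, by (V1). It is unmarked for the largest guess, by (V2). Applying (V1) to the chosen guess and (V2) to the preceding one gives

$$Q<T_{v_0}\le2(1+\epsilon)Q\le3Q.$$

In particular, normalization has not changed the values of the top nodes.

Every $z\in Z_{g+1}(v_0)$ is marked or is an element. So $F(z)\le b(z)=T_z\le(1+\epsilon)F(z)$. By (V1), no interior node is saturated, so every interior node has $F(u)=\sum_{z\in Z_{g+1}(u)}F(z)$.

The mean $U$ of (6) is the sum of $T_z$ over the frontier nodes at or below $H$. Hence $Q(H)\le U\le(1+\epsilon)Q(H)$.

For the same reason, Lemma 3.2 applies to each probe with $A=1+\epsilon\le3/2$. Since $K\ge54\Delta$,

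$$\mathsf{var}\,\hat Q(H)\le\frac{12\Delta\,T_{v_0}U}{kK}\le\frac{54\Delta\,Q\,Q(H)}{kK}\le\frac{Q(H)^2}{qk}.$$

Add the squared bias and average over the outcomes in $\mathcal E$. ∎

### 5.4 Arbitrary depth

**Corollary 5.4.** *For hierarchies of any depth, Theorem 5.3 holds with size $k\,2^{O(\log^4(\log N/\epsilon))}$.*

*Proof.* Lower each cap to the minimum of $N$ and all the caps on its path to the top. This does not change the values of the top nodes. Round the caps above level 0 up to powers of $1+\epsilon$. This increases values by a factor of at most $1+\epsilon$.

Now remove every node above level 0 whose cap equals that of its parent, and attach its children to the parent. Values are preserved, because

$$\min\{T,\,y+\min\{T,y'\}\}=\min\{T,\,y+y'\}.$$

Every path now has $O(\log N/\epsilon)$ nodes. Pad the shorter paths by giving each element a private chain of ancestors with the same cap as the element.

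Each of these steps can be carried out from the root path of an element. Apply Theorem 5.3 with $d=O(\log N/\epsilon)$, using $\epsilon/3$ in place of $\epsilon$ throughout. ∎

## 6 Linear sketches

A *linear sketch* of dimension $m$ draws a random matrix $\Pi$ with $m$ rows and one column per key. It estimates $Q$ from $\Pi$ and $\Pi w$, where $w$ is the frequency vector. We consider two settings:

- $\Pi$ is real, and each frequency is 0 or an arbitrary real number at least 1;
- $\Pi$ is over a prime field $\mathbb F_p$, and the frequencies lie in $\{0,\ldots,p-1\}$.

Let $\mathcal H_d$ be the complete $40d$-ary tree with $d$ levels and cap $2^{j-1}$ at level $j$.

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Let $d\ge2$ and $1\le\kappa\le d$. In either setting, suppose that a linear sketch returns a value in $[Q,\kappa Q]$ with probability at least $3/4$ for every input on $\mathcal H_d$. Then*

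$$\log m\ge c\,\frac{\sqrt{d/\kappa}}{\log d}-2.$$

The hierarchy $\mathcal H_d$ has $n=(40d)^{d-1}$ keys, each with cap 1. Theorem 5.3 therefore applies to these inputs with $N=n$, however large the frequencies are. For constant accuracy, our sample has size $2^{(\log\log n)^{3+o(1)}}$, whereas linear sketches need dimension $2^{(\log n)^{1/2-o(1)}}$.

The proof hides a random binary subtree behind a few subtrees filled with noise. The noise contributes little to $Q$, but its columns span those of the hidden keys.

Place one *particle* at the top node. Each particle above the keys has two offspring, placed at independent uniformly random children of its node. Each particle is *noisy* independently with probability $\beta=1/(40\kappa d)$.

Fix $\Pi$. Let $X_v$ be the span of the columns of the keys at or below $v$. For a subspace $Z$, put

$$\rho(v\mid Z)=\dim(X_v+Z)-\dim Z.$$

We use the same notation for a particle located at $v$. Let

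$$\alpha=2+2\log(1/\beta),\qquad\tau=\left\lceil\frac{\ln(2/\beta^2)}{\ln(1+\sqrt\beta)}\right\rceil=O(\sqrt{\kappa d}\,\log d).$$

The next lemma says that the dimension not yet spanned by noise decays every $\tau$ generations, whatever the matrix is. Its proof is in Appendix C.

**Lemma 6.2.** *Fix a subspace $Z$ and a particle at a node $v$ at least $\tau$ levels above the keys. Let $Z'$ be the sum of $Z$ and the spaces $X_u$ of the particle's noisy descendants in the next $\tau$ generations. Then, summing over its descendants $u$ in the last of these generations,*

$$\mathsf E\sum_u\rho(u\mid Z')^\alpha\le\beta\,\rho(v\mid Z)^\alpha.$$

*Proof of Theorem 6.1.* Call a key *covered* if it lies at or below the node of a noisy particle. In input $w^0$, the covered keys have independent uniform frequencies, drawn from $[1,L]$ in the real case and from $\{0,\ldots,p-1\}$ otherwise. All other frequencies are 0.

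Call a last-generation particle *clean* if two conditions hold. Neither it nor any of its ancestors is noisy, and each of its ancestors sent its two offspring to different nodes. Every node on the root path of a clean particle then holds exactly one particle. So clean particles occupy distinct uncovered keys, and at most $2^{j-1}$ of them lie under any node at level $j$. Input $w^1$ is $w^0$ with frequency 1 at each of these keys.

*The two inputs have different values.* Put $S=2^{d-1}$. The value $Q(w^0)$ is at most the sum of the caps at the noisy particles. This sum has mean $\beta dS=S/(40\kappa)$. Thus $\kappa Q(w^0)<S/2$ with probability at least $19/20$.

The value $Q(w^1)$ is at least the number of clean particles. A last-generation particle fails to be clean with probability at most $\beta d+d/(40d)\le1/20$. Thus $Q(w^1)\ge S/2$ with probability at least $9/10$.

Consequently, the output of the sketch is at least $S/2$ with probability at most $0.3$ on $w^0$, and with probability at least $0.65$ on $w^1$.

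*Distinguishing them needs an unspanned column.* Let $\mathcal B$ be the event that the column of some last-generation particle lies outside the span of the covered columns. Fix $\Pi$ and the particles so that $\mathcal B$ fails. Then $\Pi(w^1-w^0)=\Pi y$ for some $y$ supported on covered keys.

Over $\mathbb F_p$, the noise is invariant under translation by $y$, so the two sketches have the same distribution. Over the reals, their total variation distance is at most $\min\{1,\|y\|_1/(L-1)\}$, whose expectation tends to 0 as $L\to\infty$. In both settings we conclude that $\Pr[\mathcal B]\ge0.35$.

*Such a column is unlikely.* Let $Z_t$ be the sum of the spaces of the noisy particles in generations $1,\ldots,t\tau$, where the first particle is generation 0. Put

$$\Phi_t=\sum_{u\text{ in generation }t\tau}\rho(u\mid Z_t)^\alpha.$$

We have $\Phi_0\le m^\alpha$. Enlarging $Z$ cannot increase $\rho$, so Lemma 6.2 gives $\mathsf E\Phi_{t+1}\le\beta\,\mathsf E\Phi_t$.

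Take $t=\lfloor(d-1)/\tau\rfloor$. Dimensions are integers, so $\mathcal B$ implies $\Phi_t\ge1$. Hence $m^\alpha\beta^t\ge1/4$. Since $2\le\alpha\le3\log(1/\beta)$, we obtain $\log m\ge t/3-1$, which proves the theorem. ∎

## 7 Related Work

Cap statistics, their segment guarantee, and hash-gated sampling for them are due to Cohen [5]. Composable sketches for soft caps and concave sublinear functions were developed by Cohen [6] and by Cohen and Geri [7]. The latter also handle a two-level sum of maxima. Pettie and Wang [17] sample exactly from circuits whose gates are Laplace exponents. These gates include soft caps but not hard caps.

Cascaded norms were studied by Jayram and Woodruff [9] and by Andoni, Krauthgamer and Onak [2]. Nested concave functions, including laminar matroid ranks, are studied as deep submodular functions by Bilmes and Bai [4].

Algorithm 1 is in the tradition of parallel and local algorithms for packing programs [12, 14]. Simulating a few local rounds by sampling, at a multiplicative cost per round, goes back to Parnas and Ron [16]. Recursion (1) is also the recursion of optimal stopping. For that problem, Goldberg and Chen [8] obtain approximations using a number of nested expectations that does not depend on the horizon. They assume a simulator that can be restarted at any node, which a stream does not provide. The new steps here are the reduction to polynomial overload in Lemma 4.1 and its implementation in one mergeable pass.

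Linear sketches and turnstile algorithms are equivalent under certain assumptions [13], and can differ without them [10]. Theorem 6.1 concerns linear sketches only. One step of its proof is the sampling lemma of Karger, Klein and Tarjan [11], applied to subspaces.

### Conclusion

With positive updates and caps fixed in advance, nested cap statistics can be estimated in one pass with size quasi-polynomial in the depth. Linear sketches need dimension exponential in roughly the square root of the depth. We leave open whether the sample can have size polynomial in $d$, $\log N$ and $1/\epsilon$, and whether $\sqrt d$ is the right exponent for linear sketches.

## Appendix A: Rewards in a probe

We prove Lemma 3.2. Let $y_u$ be the reward of $u$, and let $\pi_c$ be the probability that $c$ is included given its parent. Let $X_u$ be the reward at or below $u$, given that $u$ is included. Put $\mu_u=\mathsf EX_u$ and $\psi_u=\ln\mathsf Ee^{\theta X_u}$.

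Define $\theta_j=\theta+4jA\theta^2$. For $j\le\Delta$ we have $|\theta_j|\le2|\theta|$, and so $|\theta_j\mu_u|\le1$. We claim that $\psi_u\le\theta_j\mu_u$ whenever $u$ has height at most $j$.

For a leaf, $\psi_u=\theta\mu_u$. For the inductive step we use $e^x-1\le x+x^2$ for $x\le1$:

$$\begin{aligned}
\psi_u&=\theta y_u+\sum_c\ln\big(1+\pi_c(e^{\psi_c}-1)\big)\\
&\le\theta y_u+\sum_c\pi_c\big(\theta_{j-1}\mu_c+4\theta^2A\mu_c\big)\\
&\le\theta_j\Big(y_u+\sum_c\pi_c\mu_c\Big)=\theta_j\mu_u.
\end{aligned}$$

At the root this is the stated bound. The variance bound follows by comparing second-order terms at $\theta=0$. ∎

## Appendix B: Correctness of the test

We prove Lemma 4.3. Within a phase, let $\phi^j$ be the flow after step $j$, and let $\phi^0$ be the initial flow.

**The flow nearly respects the caps.** Fix an interior node $u$ whose flow changes during the phase. Let $j$ be the last step in which it changes.

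If $j=1$, the increase is at most $2^{1-J}BT_u\le\delta T_u$.

If $j\ge2$, then $u$ was not frozen after step $j-1$. Allowing for measurement errors,

$$2\phi^{j-1}(u)<(1+3\delta)T_u+\phi^0(u).$$

A fraction updated in step $j$ was also updated in step $j-1$. So step $j$ at most doubles each increment $a_z-a_z^0$, and

$$\phi^j(u)\le2\phi^{j-1}(u)-\phi^0(u)<(1+3\delta)T_u.$$

After $P$ phases, every interior node therefore has $\phi(u)\le(1+3P\delta)T_u$. Induction upward from the frontier gives

$$\phi(v)\le(1+3P\delta)G(v).\tag{7}$$

**Each phase halves the remaining gap.** The flow through a node does not change after it is frozen. So a frozen node $u$ ends the phase with

$$2\phi^J(u)-\phi^0(u)\ge(1-3\delta)T_u.$$

A frontier node with no frozen ancestor ends with $a_z=1$, and so $(2a_z-a^0_z)b(z)\ge b(z)$.

The highest frozen nodes, together with these frontier nodes, meet every path from $v$ to the frontier exactly once. The caps of the former and the supplies of the latter add up to at least $G(v)$. Summing over them gives

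$$2\phi^J(v)-\phi^0(v)\ge(1-3\delta)G(v).$$

We start from the zero flow, so after $P$ phases

$$\phi(v)\ge(1-2^{-P})(1-3\delta)G(v).\tag{8}$$

**The decision.** If $G(v)=T_v$, then (8) gives

$$\hat\phi(v)\ge(1-\eta/4-4\delta)T_v\ge(1-\eta/2)T_v,$$

and the test accepts. If the test accepts, then (7) gives

$$G(v)\ge(1-\eta/2-\delta-3P\delta)T_v\ge(1-\eta)T_v.\qquad∎$$

## Appendix C: Decay of unspanned dimension

We prove Lemma 6.2. Let $\rho_0=\rho(v\mid Z)$, which we may assume is positive. Every descendant has $\rho(u\mid Z')\le\rho_0$. We treat separately the terms with $\rho(u\mid Z')\le\rho_0/2$ and the remaining terms.

**Small terms.** Condition on the positions $u_1,u_2,\ldots$ of the particles in generation $\tau$. Put

$$\xi_j=\rho\Big(u_j\ \Big|\ Z+\sum_{l<j,\ l\text{ noisy}}X_{u_l}\Big).$$

Then $\rho(u_j\mid Z')\le\xi_j$. The sum of $\xi_j$ over the noisy $j$ telescopes to at most $\rho_0$. Whether $j$ is noisy is independent of $\xi_j$, so $\beta\,\mathsf E\sum_j\xi_j\le\rho_0$. The small terms therefore contribute, in expectation, at most

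$$(\rho_0/2)^{\alpha-1}\rho_0/\beta=(\beta/2)\rho_0^\alpha.$$

**Large terms.** Call a node $u$ below $v$ *big* if $\rho(u\mid Z)>\rho_0/2$. A node that is not big has no big descendants. If a noisy particle occupies a big node $u$, then every node $u'$ below $v$ has

$$\rho(u'\mid Z')\le\rho(v\mid Z+X_u)=\rho_0-\rho(u\mid Z)<\rho_0/2.$$

So a large term requires a big particle in generation $\tau$, and no big noisy particle in generations $1,\ldots,\tau$.

Consider a particle at a node $u$ that lies between 1 and $\tau$ levels below $v$. Its *family* consists of itself and its descendants through generation $\tau$. We define two quantities:

- $p_u$ is the probability that the family contains a big noisy particle;
- $y_u$ is the expected number of big generation-$\tau$ particles in the family, where the number is taken to be zero if the family contains a big noisy particle.

We claim that a node $u$ with $j$ generations remaining satisfies

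$$y_u\le\beta^{-1}(1+\sqrt\beta)^{-j}\,p_u.\tag{9}$$

If $u$ is not big, both sides are zero. If $u$ is big and $j=0$, then $p_u=\beta$ and $y_u=1-\beta$.

Otherwise, let $\bar p$ and $\bar y$ be the averages over the children of $u$. The two offspring are independent and identically distributed, so

$$\begin{aligned}
y_u&=(1-\beta)\cdot2\bar y(1-\bar p),\\
p_u&=2\bar p(1-\bar p)+\bar p^2+\beta(1-\bar p)^2\ \ge\ (1+\sqrt\beta)\cdot2\bar p(1-\bar p).
\end{aligned}$$

The last step is the inequality of arithmetic and geometric means. Applying the induction hypothesis to $\bar y$ proves (9).

Finally, let $\bar p$ and $\bar y$ be the averages over the children of $v$. The expected number of large terms is at most $2\bar y(1-\bar p)$. We have $2\bar p(1-\bar p)\le1/2\le1/(1+\sqrt\beta)$, so by (9) this number is at most

$$\beta^{-1}(1+\sqrt\beta)^{-\tau}\le\beta/2.$$

Each large term is at most $\rho_0^\alpha$. Adding the two contributions gives $\beta\rho_0^\alpha$. ∎
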